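\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\diag}{diag}

\title{Universality of Newton Systems for Compressed Sensing Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Newton systems of the matrix-free interior point method (IPM) for Compressed Sensing. Their matrix is $D+A^\T A$, where $D$ is diagonal and $A$ consists of rows of a Hadamard or discrete cosine transform. An efficient preconditioner is known when $D$ has few small entries. We ask whether the structure of the transform permits a fast solver for every $D$.

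We show that these systems are as hard as general sparse linear systems. Select the rows of the transform independently at random and then delete a suitable vanishing fraction of them. The resulting matrix has the restricted isometry property of nearly linear order. Nevertheless, any nonsingular integer system with $N$ bits can be solved, to any accuracy, by one Newton step from a point of a central path in dimension $N\log^{\cO(1)}N$. Any polytope given by $N$ bits is, up to an affine bijection, the solution set of a Basis Pursuit problem with such a matrix.

It follows that these Newton systems, positive definite Toeplitz-plus-diagonal systems and general sparse systems have the same complexity up to polylogarithmic factors.

\medskip\noindent\textbf{Keywords} Matrix-free Interior Point, Compressed Sensing, Toeplitz-plus-diagonal Systems, Nearly Linear Reductions.

\noindent\textbf{Mathematics Subject Classification} 90C51, 90C05, 65F05, 68Q17
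\end{abstract}

\section{Introduction}

Our subject is the cost of linear algebra in sparse reconstruction from an underdetermined system $Ax=b$. The matrix $A\in\R^{m\times n}$ consists of $m<n$ rows of the Walsh--Hadamard matrix or of the discrete cosine transform (DCT). A sparse solution is sought by Basis Pursuit or by its denoising variant:
\begin{align}
\mbox{BP:}\qquad&\min_{x\in\R^n}\ \|x\|_1\quad\mbox{s.t.:}\ \ Ax=b,\label{bp}\\
\mbox{BPDN:}\qquad&\min_{x\in\R^n}\ \tau\|x\|_1+\tfrac12\|Ax-b\|_2^2.\label{bpdn}
\end{align}
The matrix-free interior point method (IPM) of Fountoulakis, Gondzio and Zhlobich \cite{FGZ} solves \eqref{bpdn} through a sequence of Newton systems, each of which reduces to
\begin{equation}\label{sys}
(D+A^\T A)\,\Delta x=r
\end{equation}
with a positive diagonal matrix $D$. The target in \cite{FGZ} is $\cO(n\log n)$ operations per step. Direct solvers are set aside there because the system is dense, and conjugate gradients are used instead.

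Density alone does not make a system hard. The matrix in \eqref{sys} is described by $\cO(n)$ numbers. One of its terms is diagonal and the other is a projection which a fast transform diagonalizes. It is therefore natural to ask: \emph{is there a superfast solver, or an inexpensive preconditioner, which works for \eqref{sys} with every $D$?}

Three lines of work give upper bounds for such systems.
\begin{itemize}
\item \textit{Preconditioners.} In \cite{FGZ} the matrix $D+\frac mnI$ is proved to be a good preconditioner when the number of small entries of $D$ does not exceed the order of the restricted isometry property (RIP) of $A$. Related preconditioners are analysed in \cite{DFG,KMRPA}.
\item \textit{Structured solvers.} Toeplitz systems can be solved in nearly linear time \cite{BA}, also with a Toeplitz regularizer \cite{TBR}. A general diagonal term destroys the low displacement rank on which these methods depend, and Toeplitz-plus-diagonal systems are treated iteratively \cite{NP}.
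\item \textit{General sparse solvers.} The fast transform can be unrolled, which turns \eqref{sys} into a sparse system. For sparse systems Kelner \cite{Kel}, improving on \cite{PV,Nie}, has obtained a nearly quadratic bit complexity. We know of no smaller exponent.
\end{itemize}
There are also universality theorems for other classes of problems. The following are the closest to ours.
\begin{itemize}
\item Kyng and Zhang \cite{KZ} proved that several graph-structured systems, including those of IPMs for two-commodity flow, are as hard as general sparse systems. Ding, Kyng and Zhang \cite{DKZ} proved that two-commodity flow is as hard as linear programming. These reductions are nearly linear and store the instance in a graph of their choice. A universality theorem for Maxwell's equations appears in \cite{Aug}.
\item De Loera and Onn \cite{DO} represented every rational polytope by a three-way table of polynomial size with prescribed line sums. Lines in a table also generate the vanishing sums of roots of unity \cite{dB,MR}, and Steinberger \cite{St} showed that minimal vanishing sums can have arbitrarily large coefficients.
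\end{itemize}

In this paper we show that a superfast solver for \eqref{sys} exists if and only if one exists for all sparse linear systems. For a given $N$ we draw a partial Hadamard or DCT matrix $A$ with $n=N\log^{\cO(1)}N$ columns. It is a standard random matrix from which $o(n)$ rows have been deleted, and it has the RIP of order $n/\log^{\cO(1)}n$. We prove the following.
\begin{enumerate}
\item Any nonsingular integer system of size $N$ is solved by a single Newton step of the method of \cite{FGZ} with the matrix $A$ (Theorem~\ref{thm:newton}).
\item Any polytope whose constraint matrix has size $N$ is affinely isomorphic to the solution set of \eqref{bp} for some $b$ (Theorem~\ref{thm:bp}).
\item Systems \eqref{sys}, positive definite Toeplitz-plus-diagonal systems and general sparse systems admit the same complexity exponents (Theorem~\ref{thm:equiv}).
\end{enumerate}
To our knowledge no nearly linear reduction to any of these structured classes was known. In contrast with \cite{KZ,DKZ}, the matrix $A$ is drawn before the instance is seen, so the instance has to be stored in $D$ or in $b$. We take the notion of hardness from \cite{KZ}, and the idea of storing equations in the pattern of a table from \cite{DO}. The new ingredients are a stable layout of nearly linear size in a table with many dimensions, and an embedding of this table in an almost random measurement matrix.

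Section~\ref{sec:prop} collects the properties of the two transforms, and Section~\ref{sec:pd} recalls the Newton systems. In Section~\ref{sec:enc} we construct $A$ and encode integer matrices in its kernel. The three theorems are proved in Section~\ref{sec:comp}.

\section{Properties of Partial Hadamard and Cosine Matrices}\label{sec:prop}

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\tO$ hides powers of $\log N$. We write $h_{\cS}$ for the restriction of a vector to a set $\cS$, padded with zeros when a full-length vector is required. The largest norm of a principal submatrix of $X$ of order at most $k$ is denoted by $\|X\|_{(k)}$.

Let $U$ be the orthogonal Walsh--Hadamard matrix or the orthogonal DCT matrix of order $n$. Row $\omega$ of the latter is proportional to $(\cos(\pi\omega(2j+1)/2n))_{0\le j<n}$. In both cases $|U_{\omega j}|\le\sqrt{2/n}$. Let $A$ consist of the rows of $U$ in a set $\Omega$. The analysis in \cite{FGZ} rests on two properties.
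\begin{itemize}
\item \textbf{P1:} The rows of $A$ are nearly orthonormal. For our matrices $AA^\T=I_m$ exactly.
\item \textbf{P2:} $\|\frac nmA^\T A-I_n\|_{(k)}\le\delta_k$, which is the RIP of order $k$.
\end{itemize}

For a finite abelian group $G$ let $\chi_\omega$, $\omega\in\hat G$, be its characters. We call $\omega$ a frequency and write $h=\sum_\omega\hat h(\omega)\chi_\omega$, so that $\|h\|^2=|G|\sum_\omega|\hat h(\omega)|^2$. The spectrum of $h$ is the support of $\hat h$. For a symmetric set $\Omega=-\Omega$ we denote by $\Pi_\Omega$ the orthogonal projection of $\R^G$ onto the vectors with spectrum in $\Omega$. The next lemma is known; its DCT part is the reordering of Makhoul \cite{Mak}.

\begin{lemma}\label{lem:group}
Let $G=\Z_2^{\log_2n}$ in the Hadamard case and $G=\Z_n$ in the DCT case. The columns of $U$ can be indexed by $G$ and its rows by $\hat G$ so that $A^\T A=\Pi_\Omega$ for every symmetric $\Omega$.
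\end{lemma}
\begin{proof}
The Hadamard rows are the normalized characters. For the DCT, exactly one of $\pm(2j+1)$ has the form $4g+1$, and $j\mapsto g$ is a bijection onto $\Z_n$. Row $\omega$ becomes proportional to $\cos(2\pi\omega g/n+\pi\omega/2n)$, whose spectrum lies in $\{\omega,-\omega\}$. So the $|\Omega|$ orthonormal rows of $A$ lie in the range of $\Pi_\Omega$, which has dimension $|\Omega|$.
\end{proof}

We use this indexing from now on. To verify \textbf{P2} we need a result of Rudelson and Vershynin \cite[Lemma 3.5]{RV}, in which we have replaced each logarithmic factor by $\log n$.

\begin{theorem}\label{thm:rv}
Let $x_1,\dots,x_p\in\R^n$, $p\le n$, satisfy $\|x_i\|_\infty\le\sqrt2$, and let $\varepsilon_i$ be independent random signs. Then, with an absolute constant $C$,
\[
\mathbb E\Bigl\|\sum_i\varepsilon_ix_ix_i^\T\Bigr\|_{(k)}\le C\sqrt k\,\log^2n\;\Bigl\|\sum_ix_ix_i^\T\Bigr\|_{(k)}^{1/2}.
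\]
\end{theorem}

\begin{lemma}\label{lem:rip}
Partition the rows of $U$ into blocks of size at most $\beta$. Let $\Omega$ be a random set whose intersections with the blocks are independent. Suppose that $\rho\in[0,1]$ and that $|\Pr(\omega\in\Omega)-\rho|\le\eta$ for all $\omega$ outside one block. Then
\[
\mathbb E\|A^\T A-\rho I\|_{(k)}\le\eta+\cO\bigl(\beta\sqrt{k/n}\,\log^2n\bigr).
\]
\end{lemma}
\begin{proof}
Let $u_\omega^\T$ be the rows of $U$ and $p_\omega=\Pr(\omega\in\Omega)$. By orthogonality and the bound on the entries, $\|\sum_\omega(p_\omega-\rho)u_\omega u_\omega^\T\|_{(k)}\le\eta+2\beta k/n$. Split the rows into $\beta$ classes, each with at most one row of every block. Within a class the indicators $1_{\omega\in\Omega}$ are independent. Symmetrization and Theorem~\ref{thm:rv}, applied to the selected vectors $\sqrt n\,u_\omega$, bound the expected norm of $\sum(1_{\omega\in\Omega}-p_\omega)u_\omega u_\omega^\T$ over one class by $2C\sqrt{k/n}\log^2n$. Summation over the classes gives the claim.
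\end{proof}

The diagonal entries of $A^\T A$ have mean $m/n$. Hence, for fixed $\rho>0$, the estimate $\|A^\T A-\rho I\|_{(k)}=o(1)$ implies both $m/n=\rho+o(1)$ and \textbf{P2} with $\delta_k=o(1)$.

\section{Primal--Dual Problems and Their Newton Systems}\label{sec:pd}

We follow \cite{FGZ} and fix $\tau=1$. Put $x=z_+-z_-$, $z=[z_+;z_-]\ge0$, $F^\T=[A\ \ {-A}]$ and $c=1_{2n}-Fb$. The point of the central path of \eqref{bpdn} with barrier parameter $\mu$ is the pair $z,s>0$ such that
\[
s=c+FF^\T z,\qquad z_js_j=\mu\quad\forall\,j.
\]
Let $Z=\diag(z)$, $S=\diag(s)$ and $\Theta=S^{-1}Z=\diag(\Theta_+,\Theta_-)$. The Newton direction with centering parameter $\sigma$ solves
\begin{equation}\label{newton}
(\Theta^{-1}+FF^\T)\Delta z=(s-c-FF^\T z)+Z^{-1}(\sigma\mu1_{2n}-ZS1_{2n}),\qquad\mu=\frac{z^\T s}{2n}.
\end{equation}
Denote the right-hand side by $[r_+;r_-]$ and put $\Delta x=\Delta z_+-\Delta z_-$. Then $\Delta z_\pm=\Theta_\pm(r_\pm\mp A^\T A\Delta x)$. Subtraction gives \eqref{sys} with
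\begin{equation}\label{Dr}
D=(\Theta_++\Theta_-)^{-1},\qquad r=D(\Theta_+r_+-\Theta_-r_-).
\end{equation}
Suppose that $m\le n/2$, that $l$ entries of $D$ are below a number $C$, and that \textbf{P2} holds for $k=l$ with $0<\delta_l<1$. Lemma 1 of \cite{FGZ} then shows that every eigenvalue $\lambda$ of $(D+\frac mnI)^{-1}(D+A^\T A)$ satisfies
\begin{equation}\label{cluster}
|\lambda-1|\le\delta_l+\frac{9n}{4m\,\delta_lC}.
\end{equation}

We want our hard matrices $D$ to occur on a central path. The following lemma produces them from a dual certificate $w$.

\begin{lemma}\label{lem:central}
Let $\cB,\cN$ be a partition of the columns. Let $w$ lie in the row space of $A$, with $|w_j|=1$ on $\cB$ and $|w_j|\le1/2$ on $\cN$. For $0<\mu<1$ put $\bar w=(1-\mu)w$ and
\[
s=[1_n-\bar w\,;\,1_n+\bar w],\qquad z_j=\mu/s_j,\qquad b^0=A(z_+-z_-+\bar w).
\]
Then $(z,s)$ is on the central path for the data $b^0$, and
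\begin{equation}\label{Dbounds}
\frac\mu2\le D_j\le\mu\quad(j\in\cB),\qquad\frac1{5\mu}\le D_j\le\frac1\mu\quad(j\in\cN).
\end{equation}
For the data $b^0+\Delta b$ and $\sigma=1$, the Newton direction at $(z,s)$ satisfies \eqref{sys} with $r=A^\T\Delta b$.
\end{lemma}
\begin{proof}
Since $A^\T A\bar w=\bar w$, for the data $b^0$ we have $c+FF^\T z=1_{2n}-FA\bar w=s$. Next,
\[
D_j^{-1}=\mu(1-|\bar w_j|)^{-2}+\mu(1+|\bar w_j|)^{-2},
\]
which gives \eqref{Dbounds}. For the data $b^0+\Delta b$ the right-hand side of \eqref{newton} is $F\Delta b$, and \eqref{Dr} gives $r=A^\T\Delta b$.
\end{proof}

\section{Encoding of Integer Matrices}\label{sec:enc}

Let $M\in\Z^{d'\times d}$ have no zero row or column. Its \emph{size} is $\sum_{i,j}\lceil\log_2(1+|M_{ij}|)\rceil$, which is proportional to the number of nonzeros when the entries are bounded. We assume that the size is at most $N$ and that $N$ is sufficiently large, and we put $W=\sum_{i,j}|M_{ij}|$.

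\begin{definition}
Let $\Pi$ be an orthogonal projection on $\R^G$. Let $\cZ,\cI,\cJ\subset G$ be disjoint, with $\cI$ and $\cJ$ ordered. We say that $(\Pi,\cZ,\cI,\cJ)$ encodes $M$ with constant $\Gamma\ge1$ if the following hold.
\begin{itemize}
\item \textbf{E1:} For every $x\in\R^d$ there is $h[x]\in\ker\Pi$ with $h[x]_\cZ=0$, $h[x]_\cI=x$ and $h[x]_\cJ=Mx$.
\item \textbf{E2:} $\|h\|\le\Gamma(\|\Pi h\|+\|h_{\cZ\cup\cI}\|)$ for all $h\in\R^G$.
\end{itemize}
\end{definition}

It suffices to check \textbf{E2} on $\ker\Pi$: applying it to $h-\Pi h$ gives the general case with constant $\Gamma+1$. By \textbf{E2} the vector $h[x]$ is unique, and for all $x$ and $g$
\begin{equation}\label{close}
\|h[x]\|\le\Gamma\|x\|,\qquad\|g-h[g_\cI]\|\le\Gamma(\|\Pi g\|+\|g_\cZ\|).
\end{equation}
A large diagonal term on $\cZ\cup\cJ$ fixes the output $Mx$, so a system with matrix $D+\Pi$ has to recover the input $x$. The next lemma makes this precise.

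\begin{lemma}\label{lem:solve}
Let $(\Pi,\cZ,\cI,\cJ)$ encode a nonsingular $M$ with constant $\Gamma$, and let $\kappa\ge\max\{1,\|M^{-1}\|\}$. Let $\cB\supseteq\cI$ and $\cN\supseteq\cZ\cup\cJ$ partition $G$. Let $D$ be diagonal with $0<D_j\le\mu$ on $\cB$ and $D_j\ge1$ on $\cN$, and put $H=D+\Pi$. Then $\|H^{-1}\|\le18\Gamma^4\kappa^2$, and for every $x$ the vector $y=-H^{-1}\Pi(h[x]_\cN)$ satisfies
\[
\|y_\cI-x\|\le18\Gamma^5\kappa^2\mu\|x\|.
\]
\end{lemma}
\begin{proof}
For $g\in\R^G$ put $\theta=\|\Pi g\|+\|g_\cN\|$, so that $\theta^2\le2g^\T Hg$. By \eqref{close}, $\|g-h[g_\cI]\|\le\Gamma\theta$. Restriction to $\cJ$ gives $\|Mg_\cI\|\le2\Gamma\theta$. Hence $\|g\|\le\Gamma\theta+\Gamma\|g_\cI\|\le3\Gamma^2\kappa\theta$, which proves the first claim.

Let $h=h[x]$. Since $\Pi h_\cB=-\Pi h_\cN$, we have $H(h_\cB-y)=Dh_\cB$. The norm of this vector is at most $\mu\Gamma\|x\|$, and the second claim follows.
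\end{proof}

\subsection{Lines in a Grid}

All groups below are products of factors whose orders lie in prescribed ranges. In the Hadamard case each factor has the form $\Z_2^j$. In the DCT case the factors are cyclic of distinct odd prime orders, apart from one factor $\Z_2$ introduced in Subsection~\ref{sec:A}, so that the product is cyclic. The prime number theorem supplies enough primes in each range.

Let $q=\lceil\log^2N\rceil$, and let $C_0$ be the absolute constant of Step 1 below. Take factors $K_1,\dots,K_L$ with orders in $[q,2q]$, stopping as soon as $X=K_1\times\dots\times K_L$ has at least $C_0N$ elements. Then $4\le L\le\log N$. Put $a=28L(2qL)^4$, take two more factors with orders in $[8a,16a]$, and let
\[
G_0=X\times K_{L+1}\times K_{L+2},\qquad|G_0|=\tO(N).
\]
A \emph{line in direction $\ell$} is a coset of $K_\ell$. Let $E_\ell$ be the projection which averages over the lines in direction $\ell$. These projections commute, so
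\begin{equation}\label{pi0}
\Pi_0=\prod_{\ell=1}^{L+2}(I-E_\ell)\qquad\mbox{satisfies}\qquad I-\Pi_0\preceq\sum_{\ell=1}^{L+2}E_\ell.
\end{equation}
The kernel of $\Pi_0$ consists of the vectors with spectrum in the symmetric set
\[
\Lambda_0=\{\omega\in\hat G_0:\ \omega_\ell=0\mbox{ for some }\ell\}.
\]
It contains the indicator of every line. We shall use some of the lines as wires, each carrying one number. Requiring a zero at a point where wires meet imposes a linear equation on their numbers.

\begin{lemma}\label{lem:grid}
In time $\tO(N)$ one can find sets $\cZ_0,\cI,\cJ\subset G_0$ such that $(\Pi_0,\cZ_0,\cI,\cJ)$ encodes $M$ with a constant $\Gamma_0=\tO(N^{3/2})W$.
\end{lemma}
\begin{proof}
\textit{Step 1: a circuit.} We compute $x\mapsto Mx$ with gates $v=-v'$ and $v=-v'-v''$, where $v'\ne v''$, so that every node feeds at most two gates. Copies of a value are made by trees of negations. A value is doubled by feeding two negations of it into one gate. Each product $M_{ij}x_j$ is formed from the binary digits of $|M_{ij}|$ by Horner's rule, and the products in each row are added.

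This takes at most $C_0N$ nodes. Every node lies on a path from an input to an output, and there are $|M_{ij}|$ paths from input $j$ to output $i$. So at most $W$ paths join any two nodes. Expanding the value of a node over these paths gives the following fact:
\begin{quote}
$(*)$ If numbers assigned to the nodes satisfy every gate equation to within $\epsilon$, and the inputs have modulus at most $\epsilon$, then all the numbers have modulus at most $C_0NW\epsilon$.
\end{quote}
Each gate equation says that two or three nodes sum to zero. Each node occurs in at most three equations.

\textit{Step 2: routing.} We use the classical rearrangement argument for switching networks \cite{Ben}. It factors any permutation of $X$ into $2L-1$ permutations, each of which changes only one coordinate, in the order $L,L-1,\dots,1,\dots,L-1,L$. To see this, join each point to its image and forget coordinate $L$ at both ends. This gives a $|K_L|$-regular bipartite multigraph. Colour its edges properly by the elements of $K_L$. Change coordinate $L$ of each point to its colour, proceed recursively in each slice, and finally correct coordinate $L$. The colourings take nearly linear time \cite{COS}.

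Place the nodes at distinct points of $X$, and place the gate equations $e$ at distinct points $p_e\in X$. The bipartite incidence graph of nodes and equations has degrees at most three, so its edges split into three matchings, numbered $i=1,2,3$. Extend each matching to a permutation of $X$ and factor it as above.

An incidence $(v,e)$ in matching $i$ now has a trajectory $p^0,\dots,p^{2L-1}$ from the place of $v$ to $p_e$. Put $v_0=v$ and introduce new variables $v_1,\dots,v_{2L}$. For $0\le j<2L$ place the equation $v_j+v_{j+1}=0$ at $p^j$, and replace $v$ by $v_{2L}$ in $e$. Since $2L$ is even, the new system is equivalent to the old one. To each variable assign a line of $X$ as follows.
\begin{itemize}
\item The node $v_0$ receives the line in direction $1$ through $p^0$.
\item For $1\le j<2L$, the variable $v_j$ receives the line through $p^{j-1}$ and $p^j$ in the direction of the $j$th permutation.
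\item The variable $v_{2L}$ receives the line in direction $i$ through $p_e$.
\end{itemize}

From now on $v$ and $e$ range over all variables and equations of the new system. We write $\lambda_v$ for the line of $v$ and $p_e$ for the place of $e$. The lines of the variables of $e$ pass through $p_e$ and have distinct directions, because $L\ge4$. At most $6L+1$ equations share a place. The equations containing $v$ occupy at most two points of $\lambda_v$, and we choose another point $p_v\in\lambda_v$ as the new place of $v$.

\textit{Step 3: wires.} A ball of radius $4$ in the Hamming distance on $X$ has at most $(2qL)^4$ points. Every variable is at distance $1$ from its equations. So at most $4(6L+1)(2qL)^4\le a$ items, that is, variables and equations, lie within distance $3$ of a given item. By greedy colouring, give each item a tag $t_v$ or $t_e$ in $\{1,\dots,a\}$ so that distinct items within distance $3$ have different tags.

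Label the elements of $K_{L+1}$ and of $K_{L+2}$ by $0,1,2,\dots$. The \emph{wires} are the following lines of $G_0$, where $*$ marks the free coordinate and $v$ occurs in $e$:
\[
\alpha_v=(p_v,t_v,*),\qquad\beta_{ve}=(p_v,*,t_e),\qquad\gamma_{ve}=\lambda_v\times\{(t_e,t_e)\}.
\]
We claim that each of the following points lies on exactly the wires listed with it.
\[
\begin{array}{lll}
\mbox{port}&(p_v,t_v,0)&\alpha_v\\
\mbox{junction}&(p_v,t_v,t_e)&\alpha_v,\ \beta_{ve}\\
\mbox{junction}&(p_v,t_e,t_e)&\beta_{ve},\ \gamma_{ve}\\
\mbox{junction}&(p_e,t_e,t_e)&\gamma_{ve}\mbox{ for all }v\mbox{ in }e
\end{array}
\]
For the first row, $0$ is not a tag and the pair $(p_v,t_v)$ determines $v$. For the other rows, suppose that $\beta_{v'e'}$ or $\gamma_{v'e'}$ contains the point. Then $t_{e'}=t_e$ and the two equations are within distance $2$, so $e'=e$. The lines $\lambda_{v'}$ of the variables of $e$ meet only at $p_e$, while $p_{v'}\ne p_e$ and $t_v\ne t_e$. This leaves only the listed wires of these two types. Finally, no $\alpha_{v'}$ contains a point of the last two rows, since $v'$ would have tag $t_e$ and be within distance $1$ of $e$. The claim follows, and it also shows that the wires are distinct.

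Let $\cS$ be the union of the wires. We next show that a line which is not a wire has few points in $\cS$. If its direction is $L+1$ or $L+2$, it can meet a wire only where its free coordinate is a tag. So it has at most $a$ points in $\cS$.

Otherwise the line has the form $\lambda\times\{(t,t')\}$. It meets $\alpha_v$ only if $p_v\in\lambda$ and $t_v=t$, which holds for at most one $v$. It meets $\beta_{ve}$ or $\gamma_{ve}$ only if $t_e=t'$ and $p_e$ is within distance $1$ of $\lambda$. Two such equations would be within distance $3$, so there is at most one. Distinct lines share at most one point. Hence this line has at most $7$ points in $\cS$.

\textit{Step 4: the encoding.} Let $\cZ_0$ consist of the junctions and all points outside $\cS$. Let $\cI$ and $\cJ$ be the ports of the inputs and of the outputs. Given $x$, evaluate all variables. Put the value of $v$ on $\alpha_v$ and on each $\gamma_{ve}$, and its negative on each $\beta_{ve}$. By the table, the corresponding combination of the indicators of the wires satisfies \textbf{E1}.

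For \textbf{E2} let $h\in\ker\Pi_0$ and $\theta=\|h_{\cZ_0\cup\cI}\|$. Write
\[
h=h_{G_0\setminus\cS}+g+h',
\]
where $h'$ is a combination of the indicators of the wires, and $g$ is supported on $\cS$ and is orthogonal to all these indicators. Then $g$ sums to zero on every wire. On any other line $\lambda$, the Cauchy--Schwarz inequality gives $(\sum_\lambda g)^2/|\lambda|\le\|g_\lambda\|^2\,|\lambda\cap\cS|/|\lambda|$. By \eqref{pi0} and Step 3,
\[
\|g\|^2-\|\Pi_0g\|^2\le\sum_\ell g^\T E_\ell g\le\Bigl(\frac{7L}q+\frac28\Bigr)\|g\|^2\le\frac12\|g\|^2.
\]
Also $\Pi_0g=-\Pi_0(h_{G_0\setminus\cS})$ has norm at most $\theta$. Therefore $\|h-h'\|\le\sqrt3\,\theta$, and $|h'|\le3\theta$ at every junction and every input port.

Assign to each variable $v$ the coefficient of $\alpha_v$ in $h'$. By the table, the coefficient of $\gamma_{ve}$ differs from it by at most $6\theta$. So every equation of Step 2 holds to within $21\theta$, and every original gate equation holds to within $21(6L+1)\theta$. By $(*)$, all coefficients of $h'$ are $\cO(LNW\theta)$. A point lies on at most $L+2$ wires, so $\|h\|=\cO(\sqrt{|G_0|}\,L^2NW\theta)$, as required.
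\end{proof}

\subsection{The Measurement Matrix}\label{sec:A}

The projection $\Pi_0$ is of no use for Compressed Sensing. It samples almost all frequencies, and yet its kernel contains very sparse vectors. We repair this with three more factors. A factor $G_1$ spreads out the kernel, a factor $\Z_2$ provides dual certificates, and a factor $G_2$ allows the rows to be sampled at random.

Let $G_1$ and $G_2$ have orders in $[\log^5N,2\log^5N]$, and put
\[
G'=G_0\times G_1\times\Z_2,\qquad G=G'\times G_2,\qquad n=|G|=\tO(N).
\]
We regard $G_0\subset G'\subset G$ as subgroups. A point $j\in G'$ is \emph{even} or \emph{odd} according to its $\Z_2$-coordinate. Its \emph{twin} $j^*$ is obtained by changing that coordinate.

Choose a random map $\psi:\Lambda_0\to\hat G_1$ with $\psi(0)=0$ and $\psi(-\omega)=-\psi(\omega)$, whose values are otherwise independent and uniform. Define the symmetric sets
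\[
\Lambda=\{(\omega,\psi(\omega),0):\omega\in\Lambda_0\}\subset\hat G',\qquad\cD=\Lambda\times\hat G_2\subset\hat G.
\]

\begin{definition}\label{def:A}
Fix $0<\rho<1/2$. Let $A_0$ contain each row of $U$ independently with probability $\rho$, independently of $\psi$. The matrix $A$ is obtained from $A_0$ by deleting the rows which belong to $\cD$.
\end{definition}

At most $|G_0||G_2|\le n/\log^5N$ rows are deleted. The distribution of $A$ depends only on $N$, $\rho$ and the type of transform. Below, $o(1)$ refers to $N\to\infty$ and is uniform in all data other than $\rho$.

\begin{lemma}\label{lem:A}
Each of the following holds with probability $1-o(1)$.
\begin{enumerate}
\item We have $m/n=\rho+o(1)$, and $A$ satisfies \textbf{P2} with $k=\lfloor n/\log^{26}n\rfloor$ and $\delta_k=o(1)$.
\item For every $M$ of size at most $N$, the tuple $(A^\T A,\cZ,\cI,\cJ)$ encodes $M$ with constant $\Gamma=N^2W$. Here $\cZ=\cZ_0\cup\cZ_0^*\cup(G\setminus G')$, and $\cZ_0,\cI,\cJ$ are given by Lemma~\ref{lem:grid}. Moreover, $h[x]$ takes equal values at twins.
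\item Let $\cB\subseteq G'$ be a fixed set with $\cB^*=\cB$. The row space of $A$ contains a vector $w$ which equals $1$ at the even points of $\cB$ and $-1$ at its odd points, and satisfies $|w_j|\le1/2$ elsewhere. It can be computed with two fast transforms.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Omega$ be the set of rows of $A$. Put two frequencies in the same block if their $\hat G_0$-components agree up to sign. The blocks are independent and have size at most $4|G_1||G_2|=\cO(\log^{10}n)$. Outside the block with component $0$, the inclusion probabilities are within $1/|G_1|$ of $\rho$. Lemma~\ref{lem:rip} and Markov's inequality prove the first claim.

For the other claims we condition on $\psi$ and use only the symmetric set $\Omega_s=\Omega\cap(-\Omega)$. By Lemma~\ref{lem:group}, the range of $\Pi_{\Omega_s}$ lies in the row space of $A$. For $\xi\in\hat G'\setminus\Lambda$ let
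\[
Y_\xi=\{y\in\hat G_2:(\xi,y)\in\Omega_s\}.
\]
Then $Y_{-\xi}=-Y_\xi$, and the sets belonging to different pairs $\{\xi,-\xi\}$ are independent. Elements belong to $Y_\xi$ independently, with probability $\rho$ in the Hadamard case and $\rho^2$ in the DCT case. The only exception is $\xi=(0,0,1)$ in the DCT case. There the pairs $\{y,-y\}$ are chosen independently with probability $\rho^2$, and $y=0$ with probability $\rho$.

In all cases, for $u\in G_2\setminus\{0\}$ the sum $\sum_{y\in Y_\xi}\chi_y(u)$ has mean of modulus at most $1$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$,
\begin{equation}\label{bias}
|Y_\xi|\ge\tfrac12\rho^2|G_2|,\qquad\Bigl|\sum_{y\in Y_\xi}\chi_y(u)\Bigr|\le\sqrt{|G_2|}\,\log n\qquad\forall\,\xi\notin\Lambda,\ u\ne0.
\end{equation}
We assume \eqref{bias} from now on.

Let $\Pi'$ be the projection on $\R^{G'}$ onto the frequencies outside $\Lambda$. Its kernel consists of the real vectors
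\[
h(g_0,g_1,i)=\sum_{\omega\in\Lambda_0}c_\omega\,\chi_\omega(g_0)\chi_{\psi(\omega)}(g_1).
\]
They take equal values at twins. Restriction to $G_0$ maps them bijectively onto $\ker\Pi_0$ and divides their norms by $\sqrt{2|G_1|}$. So $(\Pi',\cZ_0\cup\cZ_0^*,\cI,\cJ)$ encodes $M$ with constant $\Gamma'=\sqrt{2|G_1|}\,\Gamma_0+1$.

Extend a vector of $\ker\Pi'$ by zeros to $G$. Its spectrum lies in $\cD$, so by Lemma~\ref{lem:group} it is orthogonal to every row of $A$. This gives \textbf{E1} and the statement about twins.

For \textbf{E2} let $Ah=0$, and write $h=h'+h''$ with $h'=h_{G'}$. Then $\|h''\|\le\|h_\cZ\|$. The Fourier coefficient of $h'$ on $G$ at $(\xi,y)$ is its coefficient on $G'$ at $\xi$ divided by $|G_2|$. No $Y_\xi$ is empty, so
\[
\|\Pi'h'\|\le\sqrt{|G_2|}\,\|\Pi_{\Omega_s}h'\|=\sqrt{|G_2|}\,\|\Pi_{\Omega_s}h''\|\le\sqrt{|G_2|}\,\|h_\cZ\|.
\]
Property \textbf{E2} for $\Pi'$ now gives $\|h\|\le\bigl(1+\Gamma'(1+\sqrt{|G_2|})\bigr)\|h_{\cZ\cup\cI}\|$. The constant is $\tO(N^{3/2})W$, which proves the second claim.

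For the third claim let $\zeta\in\R^{G'}$ have the prescribed signs on $\cB$ and vanish elsewhere. It changes sign between twins, so $\hat\zeta$ vanishes on $\Lambda$. Also $\sum_\xi|\hat\zeta(\xi)|^2\le1$. Put
\[
w(g,u)=\sum_{\xi\notin\Lambda}\hat\zeta(\xi)\chi_\xi(g)\varphi_\xi(u),\qquad\varphi_\xi(u)=\frac1{|Y_\xi|}\sum_{y\in Y_\xi}\chi_y(u).
\]
This vector is real, its spectrum lies in $\Omega_s$, and $w(g,0)=\zeta(g)$.

Let $u\ne0$. By \eqref{bias}, $|\varphi_\xi(u)|\le\eta$ with $\eta=\cO(\log^{-3/2}n)$. Condition on the exceptional set $Y_\xi$, if there is one, and on each of the other sets up to translation. This determines whether \eqref{bias} holds, and the translations remain uniform and independent between pairs. A translation by $y$ multiplies $\varphi_\xi(u)$ by $\chi_y(u)$, which has mean zero. Thus the non-exceptional pairs $\{\xi,-\xi\}$ contribute to $w(g,u)$ independent real terms of mean zero, bounded by $2\eta|\hat\zeta(\xi)|$. The exceptional term is at most $\eta\le1/4$ in modulus. Hoeffding's inequality gives
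\[
\Pr\bigl(|w(g,u)|>1/2\bigr)\le2\exp\bigl(-1/(128\eta^2)\bigr)=o(1/n),
\]
and a union bound over the points of $G$ proves the third claim.
\end{proof}

\section{Computational Complexity}\label{sec:comp}

In the first two subsections $A$ is the matrix of Definition~\ref{def:A}, for either transform. The sets $\cZ,\cI,\cJ$ and the constant $\Gamma=N^2W$ are those of Lemma~\ref{lem:A}.

\subsection{A Single Newton Step}

\begin{theorem}\label{thm:newton}
Let $M\in\Z^{d\times d}$ be nonsingular and of size at most $N$. Let $\kappa\ge\max\{1,\|M^{-1}\|\}$, $0<\epsilon<1$ and $\mu=\epsilon/(18\Gamma^5\kappa^2)$. With probability $1-o(1)$ one can compute, in $\tO(N)$ arithmetic operations, data $b^0$ for \eqref{bpdn} and the point $(z,s)$ of its central path with parameter $\mu$, such that the following hold.
\begin{enumerate}
\item All entries of $D$ lie in $[\mu/2,1/\mu]$, and at most $n/\log^5N$ of them are below $1/(5\mu)$.
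\item For every $f\in\R^d$, one product with $A$ gives a vector $\Delta b$ such that the Newton direction at $(z,s)$, for the data $b^0+\Delta b$ and $\sigma=1$, satisfies
\[
\|\Delta x_\cI-M^{-1}f\|\le\epsilon\,\|M^{-1}f\|.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\cN=\cZ\cup\cJ\cup\cJ^*$ and $\cB=G\setminus\cN$. Then $\cI\subseteq\cB\subseteq G'$ and $\cB^*=\cB$. Take $w$ from Lemma~\ref{lem:A}, and take $b^0,z,s$ from Lemma~\ref{lem:central}. The first claim follows from \eqref{Dbounds} and $|G'|=n/|G_2|$.

Let $x=M^{-1}f$. The vector $h[x]_\cN$ is known without solving for $x$: it equals $f$ on $\cJ$ and on $\cJ^*$, and it vanishes elsewhere. Put $\Delta b=-A(h[x]_\cN)$. By Lemma~\ref{lem:central}, $\Delta x$ is the vector $y$ of Lemma~\ref{lem:solve} for $\Pi=A^\T A$. That lemma gives the second claim.
\end{proof}

It is instructive to compare $A$ with $A_0$. By Lemma~\ref{lem:rip} with $\beta=1$, the matrix $A_0$ satisfies \textbf{P2} for $k=\lfloor n/\log^5N\rfloor$ with constant $1/4$, with probability $1-o(1)$. So for $A_0$ and the same $D$, estimate \eqref{cluster} puts all preconditioned eigenvalues in $[1/2,3/2]$. Deleting a vanishing fraction of the rows thus turns a system which the preconditioner of \cite{FGZ} solves in nearly linear time into one which encodes $M$.

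The theorem also applies to any other preconditioner. Suppose that one could be built and applied in $\tO(n)$ operations and gave condition number $\cO(n^{2-\gamma})$, $0<\gamma\le2$, at the central points of Theorem~\ref{thm:newton}. Conjugate gradients would then solve every system $Mx=f$ in $\tO(N^{2-\gamma/2}\log(2W\kappa/\epsilon))$ arithmetic operations.

\subsection{Basis Pursuit}

Linear programming over a bounded region reduces, by bisection on the objective value, to finding a point of a polytope
\[
Q=\{x\in\R^d:\ Mx\le f,\ \|x\|_\infty\le R\},\qquad f\in\Z^{d'},\quad R\in\Z_{>0}.
\]

\begin{theorem}\label{thm:bp}
Let $M$ have size at most $N$. In $\tO(N)$ arithmetic operations one can compute an integer vector $y^0$ and an integer $\nu$ such that, with probability $1-o(1)$, the following hold for $b=Ay^0$.
\begin{enumerate}
\item The optimal value of \eqref{bp} is at least $\nu$, with equality if and only if $Q\ne\emptyset$. In that case $y\mapsto y_\cI-R1_d$ is a bijection from the set of minimizers onto $Q$.
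\item If $\|Ay-b\|\le\epsilon$ and $\|y\|_1\le\nu+\epsilon$, then $y_\cI-R1_d$ violates no inequality of $Q$ by more than $8\sqrt n\,\Gamma\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\cB=G\setminus\cZ$, let $\cB_0$ be its set of even points, and take $w$ from Lemma~\ref{lem:A}. Put $R'=\Gamma dR+\|f\|_\infty$. To each $j\in\cB_0$ assign an interval $[l_j,u_j]$. It is $[-R,R]$ for $j\in\cI$, it is $[-R',f_i]$ for the $i$th point of $\cJ$, and it is $[-R',R']$ otherwise. By \textbf{E1} and \eqref{close},
\begin{equation}\label{box}
x\in Q\quad\Longleftrightarrow\quad l_j\le h[x]_j\le u_j\quad\forall\,j\in\cB_0.
\end{equation}
Put $y^0_j=-l_j$ and $y^0_{j^*}=-u_j$ for $j\in\cB_0$, and $y^0_\cZ=0$. Let $\nu=\sum_{j\in\cB_0}(u_j-l_j)=w^\T y^0$. Every $y=y^0+h$ satisfies
\begin{equation}\label{gap}
\|y\|_1-w^\T y\ \ge\ \tfrac12\|h_\cZ\|_1+2\sum_{j\in\cB_0}\bigl(\max\{l_j-h_j,0\}+\max\{h_{j^*}-u_j,0\}\bigr),
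\end{equation}
with equality if $h_\cZ=0$.

If $Ah=0$, then $w^\T y=\nu$, so $\|y\|_1\ge\nu$. Equality requires $h_\cZ=0$, and then $h=h[x]$ with $x=h_\cI=y_\cI-R1_d$, by \eqref{close}. The vector $h[x]$ takes equal values at twins. So \eqref{box} and \eqref{gap} show that $\|y^0+h[x]\|_1=\nu$ exactly when $x\in Q$. This proves the first claim.

Under the assumptions of the second claim $|w^\T h|\le\sqrt n\,\epsilon$. Hence the left-hand side of \eqref{gap} is at most $\epsilon'=2\sqrt n\,\epsilon$. Then $\|h_\cZ\|\le2\epsilon'$, and \eqref{close} gives $\|h-h[x]\|\le3\Gamma\epsilon'$ for $x=h_\cI$. Also $h_j\ge l_j-\epsilon'/2$ and $h_{j^*}\le u_j+\epsilon'/2$. Therefore $h[x]_j$ is within $4\Gamma\epsilon'$ of $[l_j,u_j]$ for every $j\in\cB_0$. Taking $j\in\cI\cup\cJ$ gives the claim.
\end{proof}

\subsection{Transforms of Arbitrary Length}

The DCT lengths used so far are products of distinct primes, whereas implementations prefer powers of two. The next lemma transfers a system to any sufficiently large length. It uses windowing and folding, a device familiar from sparse Fourier transforms \cite{HIKP}.

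\begin{lemma}\label{lem:length}
Let $\Omega\subseteq\Z_{n_0}$ be symmetric, let $D\succeq\mu I$ be diagonal with $\mu>0$, and let $n\ge2pn_0$ for an integer $p\ge1$. There are a symmetric set $\tilde\Omega\subseteq\Z_n$, a diagonal matrix $\tilde D$ whose entries are entries of $D$, and explicit matrices $V,V'$ with at most $n$ nonzeros each, such that
\[
\bigl\|V'(\tilde D+\Pi_{\tilde\Omega})^{-1}V-(D+\Pi_\Omega)^{-1}\bigr\|\le n\mu^{-2}2^{-p}.
\]
\end{lemma}
\begin{proof}
Let $(\phi_j)_{0\le j<n}$ be the distribution of a sum of $p$ independent uniform elements of $\{0,\dots,2n_0-1\}$. It gives mass $1/n_0$ to every residue class modulo $n_0$. If $\theta$ is at distance at least $1/(2n_0)$ from the integers, then
\begin{equation}\label{window}
\Bigl|\sum_j\phi_je^{-2\pi ij\theta}\Bigr|\le(2n_0|\sin\pi\theta|)^{-p}\le2^{-p}.
\end{equation}
For $0\le j<n$ and $g\in\Z_{n_0}$ put
\[
(Vx)_j=\phi_jx_{j\bmod n_0},\qquad(V'y)_g=n_0\sum_{j\equiv g}y_j,\qquad\tilde D_j=D_{j\bmod n_0}.
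\]
Then $V'V=I$, $\|V'\|\le n$ and $\tilde DV=VD$. Let $\tilde\Omega$ consist of those $\xi$ for which $\xi/n$ is at distance less than $1/(2n_0)$, modulo $1$, from some $\omega/n_0$ with $\omega\in\Omega$.

Put $E=V\Pi_\Omega-\Pi_{\tilde\Omega}V$ and let $\omega\in\Z_{n_0}$. The unnormalized Fourier transform of $E\chi_\omega$ vanishes at every $\xi$ with $\xi/n$ at distance less than $1/(2n_0)$ from $\omega/n_0$. At all other $\xi$ its modulus is at most $2^{-p}$, by \eqref{window}. So $\|E\chi_\omega\|\le2^{-p}$. The $n_0$ vectors $\chi_\omega/\sqrt{n_0}$ form an orthonormal basis, so the Frobenius norm of $E$ is at most $2^{-p}$. Finally, the matrix to be estimated equals $V'(\tilde D+\Pi_{\tilde\Omega})^{-1}E(D+\Pi_\Omega)^{-1}$.
\end{proof}

\subsection{Equivalence with Sparse Linear Systems}

We assume that every number in the description of a system is a multiple of $1/B$ of modulus at most $B$, where the given integer $B\ge2$ also bounds the norm of the inverse matrix. A partial transform is described by its set of rows. A class of systems \emph{admits exponent $\alpha$} if a randomized algorithm finds the solution to relative error $\epsilon$, with probability at least $2/3$, in $n^\alpha\log^{\cO(1)}(nB/\epsilon)$ bit operations. Here $n$ is the dimension, except that for integer systems it is the size $N$.

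\begin{theorem}\label{thm:equiv}
Fix $\alpha\ge1$, $0<\rho<1/2$ and $\delta>0$. If one of the following classes admits exponent $\alpha$, then all of them do.
\begin{enumerate}
\item[(a)] Nonsingular integer systems.
\item[(b)] Systems \eqref{sys} with a partial Hadamard matrix which has $|m/n-\rho|\le\delta$ and satisfies \textbf{P2} for $k=\lfloor n/\log^{26}n\rfloor$ with $\delta_k\le\delta$.
\item[(c)] Systems \eqref{sys} with a partial DCT matrix which has the same two properties.
\item[(d)] Systems \eqref{sys} with a partial DCT matrix whose length is a power of two.
\item[(e)] Symmetric positive definite Toeplitz-plus-diagonal systems.
\end{enumerate}
\end{theorem}
\begin{proof}
We first reduce (a) to the other classes, taking $\kappa=B$ and noting that $W\le NB$. For (b) and (c) use Theorem~\ref{thm:newton} and the first part of Lemma~\ref{lem:A}. For (e) apply Lemma~\ref{lem:solve} to $\Pi_0$ on the cyclic group $G_0$. Take $\cN=\cZ_0\cup\cJ$, with $D_j=1$ on $\cN$ and $D_j=\mu=\epsilon/(18\Gamma_0^5\kappa^2)$ elsewhere. Here $\Pi_0$ is a symmetric circulant matrix, and $h[x]_\cN$ equals $f$ on $\cJ$ and zero elsewhere. For (d) apply Lemma~\ref{lem:length} to this system, with a sufficiently large $p=\cO(\log(NB/\epsilon))$ and the least power of two $n\ge2p|G_0|$. Then use Lemma~\ref{lem:group}.

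In each reduction all maps, right-hand sides and inverses have norms at most $(NB/\epsilon)^{\cO(1)}$, and $\|M^{-1}f\|\ge1/W$ for $f\ne0$. So it suffices to compute the data to $\cO(\log(NB/\epsilon))$ bits and to solve the new system to accuracy $(\epsilon/NB)^{\cO(1)}$. An unsuccessful run is detected by its running time or its residual, and is repeated.

Conversely, a matrix in (b)--(e) has the form $H=D+T_\ell\cdots T_1$, where $D$ is diagonal, $\ell=\cO(\log n)$, and each $T_i$ is a real matrix with $\cO(n)$ nonzeros. This is the fast transform, with Bluestein's algorithm \cite{Blu} for general lengths and a circulant embedding for (e). All but $\cO(1)$ of the factors have norm at most $1$, and the others have norm $(nB)^{\cO(1)}$. The system $Hy_0=r$ is equivalent to
\[
y_i-T_iy_{i-1}=0\quad(1\le i\le\ell),\qquad Dy_0+y_\ell=r.
\]
Eliminating $y_1,\dots,y_\ell$ for an arbitrary right-hand side shows that the inverse of this block matrix has norm $(nB)^{\cO(1)}$. We may therefore round its entries to $\cO(\log(nB/\epsilon))$ bits and clear denominators. The result is an integer system of size $\cO(n\log n\log(nB/\epsilon))$, and its solution to accuracy $(\epsilon/nB)^{\cO(1)}$ gives $y_0$ to accuracy $\epsilon$.
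\end{proof}

\section{Conclusions}\label{sec:con}

In the worst case, the Newton systems of the matrix-free IPM with partial Hadamard or DCT matrices have the complexity of general sparse linear systems. The nearly quadratic bound of \cite{Kel} carries over to them, and a smaller exponent for them would be a smaller exponent for all sparse systems. The hard systems occur on central paths, for matrices with orthonormal rows and the RIP of nearly linear order. Basis Pursuit with the same matrices is as hard as linear programming.

The analysis in \cite{FGZ} assumes that the number of small entries of $D$ is at most the order of the RIP. In our instances this number is $o(m)$ and is at most a polylogarithmic factor above that order. So the assumption cannot be relaxed by an arbitrary polylogarithmic factor, for any preconditioner of nearly linear cost, unless all sparse systems can be solved in nearly linear time.

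These results are reductions and give no unconditional lower bound. They are also asymptotic: we have not optimized the dimension $n=\cO(N\log^{38}N)$. For DCT lengths which are powers of two we have proved hardness of \eqref{sys}, but have claimed neither \textbf{P2} nor that $D$ comes from a central path. It remains open whether \eqref{sys} is equally hard, for general $D$, when the rows are sampled independently and none is deleted.

\end{document}
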